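# Limits on estimating relaxation time scales from short trajectories of projected metastable Markov processes

Claude

*Autonomous unpublished manuscript*

The slow relaxation rates of a projected Markov process can be estimated from three consecutive observations if all fast processes are assumed to have decayed completely. We determine what is possible when they decay at a finite rate. Consider a reversible process whose fast rates are at least 1 and whose nonzero slow rates lie between $1/R$ and $1/\sqrt R$. Suppose that the matrix of projected slow eigenfunctions has smallest singular value at least $\sigma$, a small fixed number, and that the data are independent equilibrium trajectories of length $L\ge1$. We show that, as $R\to\infty$, the worst-case number $n^*$ of trajectories needed to estimate the slow rates satisfies $\ln n^*=(1+o(1))\Phi-O(\sigma^2L)$, where $\Phi$ is given explicitly by a cycloid. The lower bound applies to every estimator, including those that use the entire continuous record. For $L=o(\ln R)$ we obtain $\ln n^*\sim\pi\ln^2R/(4L)$. In the limit of small $\sigma$, the shortest length at which $R^{2+o(1)}$ trajectories suffice is $(2/\pi)\ln R$, which is $\pi$ times shorter than three equally spaced observations require. For two metastable states, the cost falls to $R$ trajectories at a length of order $\sigma^{-2}\ln R$, and not before.

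## I. INTRODUCTION

The slow kinetics of a molecule must often be inferred from trajectories that are much shorter than the time scales of interest. Examples are distributed simulations and single-molecule recordings that are ended by photobleaching. Usually only a projection of the state is recorded, and a Markov state model of the projected process underestimates the time scales.[1,2]

Projected Markov models (PMMs) avoid the Markov assumption on the observed states.[3] Wu, Prinz, and Noé[4] showed that a PMM with only $m$ nonzero eigenvalues is exactly an $m$-dimensional observable operator model (OOM). If the projected eigenfunctions are linearly independent, their algorithm recovers the slow rates from the statistics of three frames $(y_0,y_\tau,y_{2\tau})$. The method was later applied to ensembles of short simulations.[5] For real systems, Ref. 4 suggests that the remaining eigenvalues can be neglected once $\tau$ exceeds three fast relaxation times.

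If this were enough for rate estimation, the required trajectory length would not depend on how slow the slow processes are. However, a process that is $R$ times slower than the fast ones changes the correlations by only about $1/R$ during such a lag. The fast contribution must therefore be removed to this accuracy. One can wait for it to decay, or cancel it numerically at the price of amplifying the noise. One can also hope that correlations among many frames contain additional information.

Here we determine how much these options can achieve together, in the worst case and for large $R$. We construct pairs of reversible systems that have different slow rates but nearly identical laws of the whole observed trajectory. We then give a filtered version of the OOM rate estimator. It attains the resulting lower bound on the logarithmic scale when the trajectories are short or the projection is poor. Both constructions come from the same conformal map.

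## II. PROJECTED MARKOV MODELS WITH A FINITE SPECTRAL GAP

We use the setting of Ref. 4, but keep the fast rates finite.

a. *State evolution model*: Let $\{x_t\}$ be an ergodic, reversible Markov process in continuous time, with stationary distribution $\mu$. Its transfer operator has eigenvalues $e^{-\kappa_kt}$ and an orthonormal basis of eigenfunctions $\psi_1=1,\psi_2,\dots$ in $L^2(\mu)$. We measure time in units of a known upper bound on the fast relaxation times, and assume

$$0=\kappa_1<R^{-1}\le\kappa_2\le\dots\le\kappa_m\le R^{-1/2},\qquad \kappa_k\ge1\quad(k>m).\tag{1}$$

b. *Observation model*: Given the states, the observations $y_t\in\{1,\dots,N\}$ are independent, with $\Pr(y_t=i\mid x_t=x)=\chi_i(x)$. The projected eigenfunctions $\mathbf q_k$ have entries $q_{ik}=\langle\chi_i,\psi_k\rangle$. For $t>0$,

$$\mathbf C(t)=[\Pr(y_0=i,y_t=j)]=\sum_ke^{-\kappa_kt}\mathbf q_k\mathbf q_k^\top,\qquad\sum_k|\mathbf q_k|^2=\sum_i\|\chi_i\|^2\le1.\tag{2}$$

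Ref. 4 assumes that $\mathbf Q=(\mathbf q_1,\dots,\mathbf q_m)$ has full column rank. We make this quantitative by bounding its smallest singular value:

$$s_{\min}(\mathbf Q)\ge\sigma.\tag{3}$$

A small $\sigma$ allows poor projections. For fixed $N\ge m\ge2$ and $\sigma>0$, let $\mathcal C(R)$ be the class of PMMs satisfying (1) and (3).

c. *Data*: We observe $n$ independent trajectories on $[0,L]$, each started from $\mu$. An estimator knows $m,N,\sigma,R$ and may sample as densely as it wishes. Let $n^*(R,L)$ be the least $n$ for which some estimator returns all of $\kappa_2,\dots,\kappa_m$ within a factor of 2, with probability at least 0.9, for every model in $\mathcal C(R)$.

All limits are taken as $R\to\infty$. Constants may depend on $m,N,\sigma$ unless they are called absolute. They never depend on $R$ or $L$ unless this is stated.

## III. ESTIMATION FROM SHORT TRAJECTORIES

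### A. Three-frame statistics

We begin with the information that is available to the algorithm of Ref. 4.

**Proposition 1.** *Let $m=N=2$, $\sigma\le1/3$, $R\ge25$, and let $\tau>0$ satisfy $(1+\tau)e^\tau\le R/9$. There are two models in $\mathcal C(R)$, with $\kappa_2=1/R$ and $\kappa_2=5/R$, for which $(y_0,y_\tau,y_{2\tau})$ has the same distribution.*

*Proof.* Label the observations $\pm1$. The first model consists of independent symmetric spins $x,x'\in\{\pm1\}$ with relaxation rates $1/R$ and 1. We set $\mathbb E[y\mid x,x']=(x+\sqrt\alpha\,x')/2$, where $0\le\alpha\le1$. The autocorrelation of $y$ is $c(t)=(e^{-t/R}+\alpha e^{-t})/4$.

The apparent rate $\tau^{-1}\ln[c(\tau)/c(2\tau)]$ equals $1/R$ at $\alpha=0$. At $\alpha=1$, with $v=e^{-(1-1/R)\tau}$, it exceeds $1/R$ by

$$\frac1\tau\ln\frac{1+v}{1+v^2}\ge\frac{v(1-v)}{2\tau}\ge\frac{0.48\,e^{-\tau}}{1+\tau}\ge\frac4R.$$

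We can therefore choose $\alpha$ so that the apparent rate is $5/R$.

The second model is a single spin with rate $5/R$ and $\mathbb E[y\mid x]=ax$, where $a^2=c(\tau)^2/c(2\tau)$. We have $2/9\le c(\tau)\le a^2\le c(0)\le1/2$. The two models have the same correlations at $\tau$ and $2\tau$, and their odd moments vanish, so their three-frame distributions agree. Their values of $s_{\min}(\mathbf Q)$ are $1/\sqrt8$ and $|a|/\sqrt2$, and both are at least $1/3$. ∎

For example, with $\tau=3$ and $R\ge724$, no amount of three-frame data determines the rate within a factor of 2. In general, such data require trajectories of length $L\ge2\tau\ge(2-o(1))\ln R$.

### B. The trade-off between length and number of trajectories

For $\ell,L>0$ we define $\Phi=\Phi(\ell,L)$ as follows. If $L\ge2\ell/\pi$, then $\Phi=2\ell$. Otherwise $\Phi$ and an angle $\varphi\in(0,\pi)$ are determined by

$$\ell=\frac{\Phi}{2\pi}(\varphi+\sin\varphi),\qquad L=\frac{\Phi}{2\pi}(1-\cos\varphi).\tag{4}$$

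Thus $(\ell,L)$ lies on a cycloid whose generating circle has circumference $\Phi$. Appendix A shows that (4) has a unique solution, that $\Phi\sim\pi\ell^2/(4L)$ as $L/\ell\to0$, and that

$$\Phi(\ell,L/t)\le t\,\Phi(\ell,L),\qquad\Phi(t\ell,L)\le t^2\,\Phi(\ell,L)\qquad(t\ge1).\tag{5}$$

The main result of this paper is the following.

**Theorem 1.** *Fix $N\ge m\ge2$ and $0<\sigma\le1/(20\sqrt m)$. For all sufficiently large $R$ and all $L\ge1$,*

$$(1-\epsilon_R)\,\Phi(\ln R,L)-400\,m\sigma^2L\;\le\;\ln n^*(R,L)\;\le\;(1+\epsilon_R)\,\Phi(\ln R,L),\tag{6}$$

*where $\epsilon_R=O(\ln\ln R/\ln R)$. The upper bound is attained with relative errors that tend to zero. The lower bound holds even for finite-state chains with a deterministic observation that is recorded continuously.*

For $1\le L=o(\ln R)$ the term in $\sigma$ is negligible, and

$$\ln n^*(R,L)=(1+o(1))\,\frac{\pi\ln^2R}{4L}.\tag{7}$$

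Trajectories of any fixed length $L\ge1$ therefore determine the slow rates, but the number required grows faster than every power of $R$.

For $L=a\ln R$, the exponent $\ln n^*/\ln R$ lies asymptotically between $\Phi(1,a)-400m\sigma^2a$ and $\Phi(1,a)$. Some values are:

| $a=L/\ln R$ | 0.131 | 0.261 | 0.389 | $\ge2/\pi\approx0.637$ |
|---|---|---|---|---|
| $\Phi(1,a)$ | 6.14 | 3.28 | 2.44 | 2 |

In particular, $R^{2+o(1)}$ trajectories of length $(2/\pi)\ln R$ suffice. This length is $\pi$ times shorter than the one required by Proposition 1. For every $a<2/\pi$, the exponent exceeds 2 once $\sigma$ is small enough. At this sample size, the factor $\pi$ is thus the best that holds for all projections.

### C. A filtered estimator

The upper bound uses a linear combination of lag times that suppresses all fast rates at once (see Appendix B for the proof).

**Lemma 1.** *Let $\ell$ be sufficiently large, $L\ge1$, $\Delta=\ell^{-4}$ and $\Phi'=\Phi(\ell,L)/(1-1/\ell)$. There are real numbers $g_0,\dots,g_K$ with $(K+2)\Delta\le L$ such that $p(s)=\sum_jg_je^{-j\Delta s}$ satisfies*

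$$p\ge\tfrac12\ \text{ on }[0,e^{-\ell/4}],\qquad|p|\le\ell^{22}e^{-\ell}\ \text{ on }[1,\infty),\qquad\sum_j|g_j|\le\ell^{22}e^{\Phi'/2-\ell}.\tag{8}$$

The conditions (8) are convex in the coefficients and do not involve the data.

---

**ALGORITHM 1.** Filtered estimation of the slow rates.

1. Set $\ell=\ln R+30\ln\ln R$ and choose coefficients as in Lemma 1.
2. Estimate $\mathbf C(t)$ by the symmetrized frequencies $\hat{\mathbf C}(t)$ of $(y_0,y_t)$ among the $n$ trajectories, and form
$$\hat{\mathbf M}_a=\sum_{j=0}^Kg_j\,\hat{\mathbf C}\big((j+a)\Delta\big),\qquad a=1,2.\tag{9}$$
3. Let $\mathbf V$ contain orthonormal eigenvectors for the $m$ largest eigenvalues of $\hat{\mathbf M}_1$, and put $\mathbf S_a=\mathbf V^\top\hat{\mathbf M}_a\mathbf V$.
4. Compute the eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_m$ of $\mathbf S_1^{-1}\mathbf S_2$.
5. **return** $\hat\kappa_i=-\Delta^{-1}\ln\hat\lambda_i$.

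---

Apart from a diagonal weighting, steps 3–5 are the spectral analysis of Ref. 4, with $\hat{\mathbf M}_1,\hat{\mathbf M}_2$ in place of $\hat{\mathbf C}(\tau),\hat{\mathbf C}(2\tau)$. Appendix C shows that $n\ge e^{\Phi'}$ trajectories suffice. The slow rates need not be distinct.

### D. Two nearly indistinguishable systems

The lower bound starts from the fact that weak fast processes can imitate a change in a slow rate (see Appendix D for the proof).

**Lemma 2.** *Let $\varepsilon=1/R$, $\tilde\varepsilon=20/R$, $\ell=\ln R-\ln\ln R$ and $\delta=e^{-\Phi(\ell,L)/2}$. Uniformly in $L\ge1$, there are numbers $w,\tilde w=1+o(1)$ and a finitely supported signed measure $\xi$ on $[1,\infty)$, with $\int s\,d|\xi|=o(1)$, such that*

$$D(t)=we^{-\varepsilon t}-\tilde we^{-\tilde\varepsilon t}+\int e^{-st}\,d\xi(s)\tag{10}$$

*satisfies $D(0)=D'(0)=0$ and $|D''|\le\delta$ on $[0,L]$.*

Close correlation functions are not enough for Theorem 1, because an estimator may use all multi-time statistics. We turn Lemma 2 into a pair of Markov processes in two steps.

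First, split $\xi=\xi_+-\xi_-$ into its positive and negative parts. Let $\nu$ be $\xi_+$ plus an atom of mass $w$ at $\varepsilon$, and let $\tilde\nu$ be $\xi_-$ plus an atom of mass $\tilde w$ at $\tilde\varepsilon$. From $\nu$ we build a star-shaped chain with a hub $o$ and one leaf for each support point $s$. Its transition rates are

$$o\to s:\ s\,\nu(\{s\}),\qquad s\to o:\ s.\tag{11}$$

The chain regenerates at the hub. The law of the whole sequence of hub visits is therefore determined by the single function $F(t)=\int e^{-st}d\nu(s)$. The star built from $\tilde\nu$ has $\tilde F=F-D$.

Second, we conceal the hub visits, since rare dwell times could be informative if they were seen directly. We add an independent variable $y\in\{1,2\}$ that flips at rate $1/2$. We then multiply all rates out of the state $(o,2)$ by

$$\gamma=1+\theta,\qquad\theta=20\sigma\sqrt m\le1.\tag{12}$$

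This preserves detailed balance. Only $y$ is observed.

Appendix E shows that the slow process is visible in the sense of (3). It also shows that the Kullback–Leibler divergence between the two observed trajectories is $O(\delta^2e^{\theta^2L})$, and it extends the construction to $m>2$.

### E. Comparison with other approaches

The exponentially small bias of estimators based on two lag times is known in molecular kinetics[2] and in lattice field theory.[6,7] Wagman[8] uses all available lags through the Lanczos algorithm, whose convergence bounds apply to exact correlation functions. Filtering before diagonalization goes back at least to Wall and Neuhauser.[9] What Lemma 1 adds is the optimal exponent of noise amplification.

The closest analytic result known to us is due to Brown and Grabovsky.[10] They show that a completely monotone function known to relative accuracy $\delta$ on $[0,1]$ can be extrapolated to $t>1$ with worst-case error $\delta^{(2/\pi)\arcsin(1/t)+o(1)}$. Their problem has no spectral gap and concerns a single function rather than the law of a trajectory. Potential theory has also been used for optimal extrapolation of entire functions.[11] Pairing a linear estimator with a dual two-point lower bound is a general principle in statistics,[12] and star-shaped schemes are standard in the theory of ion channels.[13]

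Statistical lower bounds are known for the spectral gap of fully observed reversible chains[14,15] and for exact two-state hidden Markov models.[16] Hidden fast processes, which cause the cost (7), are absent from both settings. We are not aware of an earlier lower bound that relates the length of projected trajectories to their number.

## IV. ESTIMATION FROM LONGER TRAJECTORIES

Algorithm 1 uses only pairs of frames. Theorem 1 therefore shows that higher-order statistics cannot improve the leading order of $\ln n^*$ as long as $\sigma^2L\ll\ln R$. For two metastable states, this restriction has the correct order (see Appendix F for the proof).

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Fix $m=2$, $N\ge2$ and $0<\sigma\le1$. For sufficiently large $R$ and all $L\ge C_0\sigma^{-2}\ln R$, we have $n^*(R,L)\le\lceil R\rceil$.*

Conversely, let $\sigma$ be in the range of Theorem 1. Since $\Phi(\ln R,L)\ge2\ln R$, the bound $n^*\le\lceil R\rceil$ requires $L\ge(1-o(1))\ln R/(800\sigma^2)$. At lengths of this order, a block of observations identifies the metastable state reliably enough for transitions to be counted.

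## V. CONCLUSIONS

A finite spectral gap changes the data requirements of PMM estimation. Three equally spaced frames must span about $2\ln R$ fast relaxation times. Filtering reduces this to $(2/\pi)\ln R$ with $R^{2+o(1)}$ trajectories. Shorter trajectories can still be used, at the cost given by the cycloid (4), and no estimator lowers the logarithm of that cost by more than $O(\sigma^2L)$ and lower-order terms.

These results are asymptotic and concern the worst case. We have not optimized the constants or tested Algorithm 1 at moderate $R$. The exact exponent for fixed $\sigma$ and $L$ proportional to $\ln R$ remains open. So do the extension of Theorem 2 to $m>2$ and the treatment of nonequilibrium starting points.

## APPENDIX A: PROPERTIES OF $\Phi$ AND THE CONFORMAL MAP

Let $L<2\ell/\pi$. With $b=\cot(\varphi/2)$, Eq. (4) becomes

$$\ell=Lf(b),\qquad\Phi=\pi L(1+b^2),\qquad f(b)=b+(1+b^2)\operatorname{arccot}b.\tag{A1}$$

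We have $f(0)=\pi/2$, $f'=2b\operatorname{arccot}b>0$, and $f\sim2b$ at infinity. Hence there is a unique solution $b>0$. Moreover,

$$(1+b^2)f'-bf=b\,[(1+b^2)\operatorname{arccot}b-b]>0,$$

so $f/\sqrt{1+b^2}$ increases from $\pi/2$ to 2.

It follows that $L\Phi=\pi\ell^2(1+b^2)/f^2$ increases with $L$, starting from $\pi\ell^2/4$. It continues to increase for $L\ge2\ell/\pi$, where it equals $2\ell L$. Together with the homogeneity $\Phi(t\ell,tL)=t\Phi(\ell,L)$, this proves (5).

In the rest of this appendix, $\frac12\le L<2\ell/\pi$ and $\ell$ is large. Put $B=\Phi/2$ and $A=B-\ell$. Then $\ell\le B\le2\ell^2$ and $L\sqrt{1+b^2}\le\ell$. Write $z_-=\max(-\operatorname{Re}z,0)$.

Consider the equation

$$z=(1+b^2)\zeta-b^2/\zeta.$$

Its two solutions $\zeta$ have a negative real product. Their real parts therefore have opposite signs, unless both solutions are imaginary. The latter happens exactly on

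$$\Gamma=\{iy:|y|\ge2b\sqrt{1+b^2}\}.$$

Off $\Gamma$, let $\zeta(z)$ be the solution with positive real part. It lies in $[1,\infty)$ exactly when $z$ does. Also, $\operatorname{Re}z$ has the sign of $|\zeta|-\zeta_0$, where $\zeta_0=\zeta(0)=b/\sqrt{1+b^2}$.

On $\mathcal D=\mathbb C\setminus(\Gamma\cup[1,\infty))$ define, with principal branches,

$$U(z)=L\left[(1+b^2)\arccos\zeta+\frac{b^2\sqrt{1-\zeta^2}}{\zeta}\right]-\ell,\qquad u=\operatorname{Re}U.\tag{A2}$$

Then $U(\bar z)=\overline{U(z)}$, and $U(0)=0$ by (A1). Differentiation gives

$$U'(z)=-L/\sqrt{1-\zeta^2}.\tag{A3}$$

We need five properties of $u$.

(i) *It extends continuously to $\mathbb C$, with $u=A$ on $\Gamma$ and $u=-\ell$ on $[1,\infty)$.* On both sets the second term in the bracket is imaginary. The real part of $\arccos\zeta$ is $\pi/2$ on the first set and 0 on the second.

(ii) *It is subharmonic on $\mathbb C$.* It is harmonic on $\mathcal D$. Write $\zeta=\cos\omega$ with $0<\operatorname{Re}\omega<\pi/2$. The bracket in (A2) is $(1+b^2)\omega+b^2\tan\omega$, which has nonnegative real part. Thus $u\ge-\ell$, and the sub-mean inequality holds on $[1,\infty)$.

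At an interior point of $\Gamma$, the limits of $\zeta$ from the right and from the left are $iv_+$ and $iv_-$, with $|v_+|>\zeta_0>|v_-|$. By (A3), the corresponding derivatives of $u$ in the real direction are $-L/\sqrt{1+v_\pm^2}$. The derivative therefore jumps upward across $\Gamma$, so the distributional Laplacian is nonnegative there. The two endpoints of $\Gamma$ are removable because $u$ is continuous.

(iii) *For fixed $\ell$ and $L$, the function $u-Lz_-$ is bounded.* For $|\zeta|\ge\zeta_0$ this is clear from (A2). For $|\zeta|\le\zeta_0$ it follows because $b^2\sqrt{1-\zeta^2}/\zeta+z$ is bounded.

(iv) *We have $u\le A+Lz_-$.* On the segment from 0 to the upper ray of $\Gamma$, $\zeta$ lies in the first quadrant. The derivative of $u$ in the upward direction is then $L\operatorname{Im}(1-\zeta^2)^{-1/2}>0$. By (i) and symmetry, $u\le A$ on the imaginary axis. Now apply the maximum principle for bounded subharmonic functions to $u-Lz_-$ in each half-plane.

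(v) *If $|z-z'|\le\ell^{-2}$, then $|u(z)-u(z')|\le8$.* We have $|1+\zeta|\ge1$ and $z-1=(\zeta-1)(1+b^2+b^2/\zeta)$. Treating $|\zeta|<1/2$ and $|\zeta|\ge1/2$ separately in (A3) gives

$$|U'(z)|\le2\ell\,(1+|z-1|^{-1/2}).$$

Integrate this along the segment from $z$ to $z'$. For segments lying in a cut, use continuity.

## APPENDIX B: PROOF OF LEMMA 1

Apply Appendix A with $L'=(1-1/\ell)\min(L,2\ell/\pi)$ in place of $L$. By (5), $2B=\Phi(\ell,L')\le\Phi'$.

We use Hörmander's theorem (Theorem 4.4.2 in Ref. 17). If $\omega$ is subharmonic on $\mathbb C$ and $\int|h|^2e^{-\omega}<\infty$, then $\bar\partial v=h$ has a solution with

$$\int|v|^2e^{-\omega}(1+|z|^2)^{-2}\le\int|h|^2e^{-\omega}.$$

Let $\chi_0$ be a smooth cutoff that equals 1 for $|z|\le\ell^{-2}/2$, vanishes for $|z|\ge\ell^{-2}$, and has gradient $O(\ell^2)$. Take $h=\bar\partial\chi_0$ and $\omega=2u+2\ln|z|$. By (v) and $u(0)=0$, the right-hand side is $O(\ell^4)$.

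Near 0, $v$ is holomorphic and $|v|^2/|z|^2$ is integrable, so $v(0)=0$. Hence $G=\chi_0-v$ is entire, $G(0)=1$, and

$$\int|G|^2e^{-2u}(1+|z|^2)^{-3}\le C\ell^4.$$

The mean value inequality on discs of radius $\ell^{-2}$, together with (v), gives $|G(z)|\le C\ell^4(1+|z|)^3e^{u(z)}$.

Next put $k=\lceil B\rceil+5$ and

$$G_1(z)=G(z)\left(\frac{1-e^{-\Delta z}}{\Delta z}\right)^k.$$

The fraction has modulus at most $e^{\Delta z_-}\min(1,2/(\Delta|z|))$. Three of its powers absorb the polynomial growth of $G$, so

$$|G_1(z)|\le C\ell^{16}\,e^{u(z)+k\Delta z_-}\min\left(1,\frac{2}{\Delta|z|}\right)^{B+2}.\tag{B1}$$

Define $p(z)=\sum_{j\in\mathbb Z}G_1(z+2\pi ij/\Delta)$. By (B1) and (iv), the series converges to a periodic entire function with

$$|p(z)|\le C\ell^{16}e^{A+(L'+k\Delta)z_-}.$$

As a function of $e^{-\Delta z}$, it is bounded near zero and has polynomial growth. It is therefore a polynomial of degree $K\le L'/\Delta+k$. We have $(K+2)\Delta\le L'+O(\ell^{-2})\le L$. Cauchy's estimate on the unit circle bounds each coefficient by $C\ell^{16}e^A$. Since $K=O(\ell^5)$, the last inequality in (8) follows.

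For real $s\ge0$, the terms with $j\ne0$ contribute at most

$$C\ell^{16}e^A\sum_{j\ge1}(\pi j)^{-B-2}\le C\ell^{16}e^{-\ell}.$$

For $s\ge1$, the term $j=0$ obeys the same bound by (i). For $s\le e^{-\ell/4}$, the Schwarz lemma on $|z|\le\ell^{-2}$ gives $|G_1(s)-1|\le C\ell^{18}s=o(1)$. Replacing the coefficients by their real parts completes the proof. ∎

## APPENDIX C: PROOF OF THE UPPER BOUND IN Eq. (6)

Let $n\ge e^{\Phi'}$ and $\lambda_i=e^{-\kappa_i\Delta}$. Define the $m\times m$ matrices $\mathbf\Lambda=\operatorname{diag}(\lambda_i)$ and $\mathbf G=\operatorname{diag}(\lambda_i\,p(\kappa_i))$. Since $R^{-1/2}\le e^{-\ell/4}$, we have $\mathbf G\succeq\mathbf I/4$.

By (2) and (8), $\mathbb E\hat{\mathbf M}_a$ differs from $\mathbf Q\mathbf G\mathbf\Lambda^{a-1}\mathbf Q^\top$ by at most $\ell^{22}e^{-\ell}$ in operator norm. Independence of the trajectories gives $\mathbb E\|\hat{\mathbf C}(t)-\mathbf C(t)\|_F^2\le1/n$. Hence

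$$\mathbb E\|\hat{\mathbf M}_a-\mathbb E\hat{\mathbf M}_a\|\le n^{-1/2}\sum_j|g_j|\le\ell^{22}e^{-\ell}.$$

By Markov's inequality, with probability at least 0.9,

$$\|\hat{\mathbf M}_a-\mathbf Q\mathbf G\mathbf\Lambda^{a-1}\mathbf Q^\top\|\le\eta:=21\ell^{22}e^{-\ell},\qquad a=1,2.$$

On this event, Weyl's inequality and (3) give $\mathbf S_1\succeq(\sigma^2/4-\eta)\mathbf I$. The square matrix $\mathbf W=\mathbf V^\top\mathbf Q\mathbf G^{1/2}$ then satisfies $\mathbf W\mathbf W^\top\succeq(\sigma^2/8)\mathbf I$ for large $R$. Consequently

$$\|\mathbf W^{-1}\mathbf S_a\mathbf W^{-\top}-\mathbf\Lambda^{a-1}\|\le8\eta/\sigma^2.$$

The min–max principle for generalized eigenvalues gives $|\hat\lambda_i-\lambda_i|=O(\eta)$. Therefore

$$|\hat\kappa_i-\kappa_i|=O(\ell^{26}e^{-\ell})=o(1/R).$$

Finally, (5) gives $\Phi'\le(1+O(\ln\ln R/\ln R))\,\Phi(\ln R,L)$. ∎

## APPENDIX D: PROOF OF LEMMA 2

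It suffices to find $w,\tilde w=1+o(1)$ and a signed measure $\xi$ with $\int s^2d|\xi|=o(1)$, such that $D,D',D''$ are all $o(\delta)$ on $[0,L]$. Indeed, truncating $\xi$ and moving its mass to a fine grid changes these functions arbitrarily little. Adding atoms of size $o(\delta)$ at $s=1$ and $s=2$ then makes $D(0)=D'(0)=0$.

Suppose first that $L\ge2\ell/\pi$, or that $b<\ell^{-1/2}$ in (A1). Then $\Phi\le2\ell+2$, so $\varepsilon=e^{-\ell}/\ln R=o(\delta)$. We can take $w=\tilde w=1$ and $\xi=0$.

In the remaining case define, on $\mathcal D$,

$$H(z)=\frac{16\,e^{-U(z)}}{(1+\sqrt{1-z})^4},\qquad r(z)=\frac1{z-\varepsilon}-\frac1{z-\tilde\varepsilon}.$$

We have $|H|\le16e^{-u}\min(1,|z|^{-2})$. On the cuts, $|r|\le C\varepsilon/|z|^2$. Set

$$w=H(\varepsilon),\qquad\tilde w=H(\tilde\varepsilon),\qquad d\xi(s)=-\frac1\pi\,r(s)\operatorname{Im}H(s+i0)\,ds\quad(s\ge1).$$

The numbers $w$ and $\tilde w$ are real. They equal $1+o(1)$ because $U(0)=0$ and $|U'|=O(\ell)$ on $[0,1/2]$. By (i),

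$$\int s^2\,d|\xi|\le C\varepsilon e^\ell=C/\ln R.$$

Now apply the residue theorem to $e^{-zt}H(z)r(z)$ on $\mathcal D$, for $0\le t\le L$. By (iii), $e^{-zt-U(z)}$ is bounded, so large arcs do not contribute. The residues give the two slow terms of (10). The two sides of $[1,\infty)$ contribute $-\int e^{-st}d\xi$ to the contour integral divided by $2\pi i$. Hence

$$D(t)=\frac1{2\pi i}\int_{\text{both sides of }\Gamma}e^{-zt}H(z)r(z)\,dz.$$

On $\Gamma$ we have $|e^{-zt}|=1$, $u=A$ and $|z|\ge\ell^{-1/2}$. For $j=0,1,2$ this yields

$$|D^{(j)}(t)|\le C\varepsilon e^{-A}\int_{\ell^{-1/2}}^\infty y^{j-2}\min(1,y^{-2})\,dy\le\frac{C\sqrt\ell}{\ln R}\,e^{-B}=o(\delta).\qquad∎$$

## APPENDIX E: PROOF OF THE LOWER BOUND IN Eq. (6)

We may assume $L\le R$, since otherwise the bound is negative for large $R$.

a. *Stationary distribution*: The star (11) is reversible, with weight 1 at the hub and weight $\nu(\{s\})$ at leaf $s$. Its total weight and hub exit rate are

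$$Z_0=1+F(0)=2+o(1),\qquad q_0=-F'(0)=o(1).$$

Both are the same in the two systems, because $D(0)=D'(0)=0$.

Adding $y$ splits every weight equally. The acceleration (12) divides the weight of $(o,2)$ by $\gamma$ and leaves every product of weight and rate unchanged. The total weight becomes $Z=Z_0-\theta/(2\gamma)\ge Z_0-1/4$.

b. *Spectrum*: The unnormalized Dirichlet form of the star is

$$\sum_ss\,\nu(\{s\})\,(g(s)-g(o))^2.$$

It is at least $\varepsilon\|g\|^2$ if $g(o)=0$, and at least $\|g\|^2$ if $g$ also vanishes at the slow leaf. By the min–max principle, the second rate is at least $\varepsilon$ and the third is at least 1.

These bounds survive the addition of $y$, whose relaxation rate is 1. They also survive the acceleration, which decreases the norm and preserves the Dirichlet form.

Let $g_*$ be the centered and normalized indicator of the slow leaf. Its Rayleigh quotient is $\varepsilon/(1-w/Z)\le3\varepsilon$. The slow rate therefore lies in $[\varepsilon,3\varepsilon]$. Up to sign, its eigenfunction is within $O(\sqrt\varepsilon)$ of $g_*$.

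c. *Projected eigenfunctions*: We have $\Pr(y=1)-\frac12=\theta/(4\gamma Z)$, whereas $y$ is uniform at the slow leaf. The covariance between $1_{y=1}$ and the indicator of that leaf thus has modulus

$$\frac{w\theta}{4\gamma Z^2}\ge(1-o(1))\frac{\theta}{32}.$$

An indicator has standard deviation at most $1/2$, so $|q_{12}|\ge\theta/16-o(1)\ge\theta/20$. For the $2\times2$ matrix $\mathbf Q$ we have $|\det\mathbf Q|=|q_{12}|$ and $\|\mathbf Q\|\le1$. Hence $s_{\min}(\mathbf Q)\ge\theta/20$.

Steps b and c also hold for the second system, with $\tilde\varepsilon,\tilde w$ in place of $\varepsilon,w$.

d. *Hub visits*: Let $h_t$ indicate that the unaccelerated star is at its hub. Let $P,\tilde P$ be the two stationary laws of $h$ on $[0,L]$, and let $J(h)$ count exits from the hub. The path $h$ is determined by three independent ingredients:

1. an initial delay, with survival function $F(t)/Z_0$;
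2. a Poisson process of exits, running at rate $q_0$ in the time spent at the hub;
3. independent excursion lengths, with survival function $-F'(t)/q_0$.

Durations matter only after truncation at $L$. By Lemma 2, the truncated delays of the two systems differ by at most $\delta L^2$ in total variation. The truncated excursion lengths differ by at most $\delta L/q_0$.

Use the same Poisson process in both systems, and couple the durations optimally. Let $M$ be the number of Poisson points in $[0,L]$. Both paths have $J\le M$. Given $M$, they differ with probability at most $\delta L^2+M\delta L/q_0$. Therefore

$$\int\gamma^J\,d|P-\tilde P|\le2\,\mathbb E\left[\gamma^M\left(\delta L^2+\frac{M\delta L}{q_0}\right)\right]\le6\delta L^2e^{\theta q_0L}.\tag{E1}$$

e. *Observed trajectories*: Before the acceleration, $y$ is independent of $h$. Let $W$ be its law. Let $T_*$ be the time spent in $(o,2)$, and let $J_*$ and $J'_*$ count the exits and the flips from this state. The likelihood ratio of the accelerated chain to the unaccelerated chain, both stationary, is

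$$\mathcal L(h,y)=\frac{Z_0}{Z}\,\gamma^{-1\{h_0=1,\,y_0=2\}}\cdot\gamma^{J_*}e^{-\theta q_0T_*}\cdot\gamma^{J'_*}e^{-\theta T_*/2}.$$

This is the same function in both systems. The observed trajectories have densities $\rho=\int\mathcal L\,dP$ and $\tilde\rho=\int\mathcal L\,d\tilde P$ with respect to $W$.

The path $h\equiv0$ has $\mathcal L\ge1$. Hence, everywhere,

$$\rho\ge P(h\equiv0)\ge we^{-\varepsilon L}/Z_0\ge1/6.$$

For fixed $h$, the quantity $\gamma^{2J'_*}e^{-(\gamma^2-1)T_*/2}$ has mean 1 under $W$, since it is the likelihood ratio for multiplying the corresponding flip rate by $\gamma^2$. As $\gamma^2-1=2\theta+\theta^2$, it follows that

$$\|\mathcal L(h,\cdot)\|_{L^2(W)}\le2\gamma^{J(h)}e^{\theta^2L/4}.$$

Minkowski's inequality and (E1) now give

$$\mathrm{KL}(\tilde\rho\,\|\,\rho)\le\int\frac{(\tilde\rho-\rho)^2}{\rho}\,dW\le864\,\delta^2L^4e^{\theta^2L/2+2\theta q_0L}\le C\delta^2e^{\theta^2L}.\tag{E2}$$

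The last step uses $q_0\le\theta/8$, which holds for large $R$.

f. *General $m$*: Add $m-2$ isolated states, observed as $3,\dots,m$. Give the original chain and each new state the probability $1/(m-1)$. At the times of an independent Poisson process of rate $\varepsilon$, resample the state from this mixture. We apply the resampling also when $m=2$.

The resulting chain is ergodic and reversible, and resampling adds $\varepsilon$ to all rates on functions of mean zero. The slow rates are therefore 0, then $\varepsilon$ with multiplicity $m-2$, and finally

$$\kappa_m\in[2\varepsilon,4\varepsilon]\quad\text{or}\quad\tilde\kappa_m\in[21\varepsilon,61\varepsilon].$$

In a suitable orthonormal basis of the slow subspace, the new $\mathbf Q$ is $(m-1)^{-1/2}$ times the direct sum of the old matrix and an identity, with zero rows for unused labels. Thus (3) holds, and both models belong to $\mathcal C(R)$.

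The resampling times and the selected components have the same law in both models. Given these, the trajectory splits into independent stationary segments, to each of which (E2) applies. The expected number of segments is $1+\varepsilon L\le2$, so the divergence bound at most doubles.

An estimator that is accurate within a factor of 2 distinguishes $\kappa_m$ from $\tilde\kappa_m$. The laws of the $n$ trajectories must then be at total variation distance at least 0.8. Pinsker's inequality gives

$$\ln n\ge\Phi(\ell,L)-\theta^2L-C.$$

Since $\theta^2=400m\sigma^2$ and $\ell=\ln R-\ln\ln R$, Eq. (5) completes the proof. ∎

## APPENDIX F: PROOF OF THEOREM 2

Write $\varepsilon=\kappa_2$ and $\psi=\psi_2$. Let $\mathcal P$ be the transfer operator at lag 1, and let $\Pi$ be the projection onto $\operatorname{span}(1,\psi)$. The form

$$\mathcal E(g)=\langle g,(I-\mathcal P)g\rangle=\tfrac12\,\mathbb E\,(g(x_1)-g(x_0))^2$$

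satisfies

$$\tfrac12\|(I-\Pi)g\|^2\le\mathcal E(g)\le\varepsilon\|g\|^2+\|(I-\Pi)g\|^2.\tag{F1}$$

The entries of $\mathbf q_2$ sum to zero, and $|\mathbf q_2|\ge\sigma$. There is thus a set $O_1$ of labels such that $\chi=\sum_{i\in O_1}\chi_i$ satisfies $\langle\chi,\psi\rangle\ge\sigma/2$.

a. *Metastable sets*: This step is in the spirit of the improved Cheeger inequality.[18] Let $S=\{\psi>0\}$, let $\psi_\pm$ be the positive and negative parts of $\psi$, and write $\Pi|\psi|=\alpha+\beta\psi$. Then

$$\alpha=2\,\mathbb E\psi_\pm\ge\sigma,\qquad1\pm\beta=2\|\psi_\pm\|^2\ge\sigma^2/2.$$

By Cauchy–Schwarz, $\mu(S)$ and $\mu(S^c)$ are at least $\sigma^2/4$.

Since $\mathcal E(|\psi|)\le\mathcal E(\psi)\le\varepsilon$, Eq. (F1) gives $\||\psi|-\alpha-\beta\psi\|^2\le2\varepsilon$. Thus $\psi$ is within $O(\sqrt\varepsilon)$ of the function that equals $\alpha/(1-\beta)$ on $S$ and $-\alpha/(1+\beta)$ on $S^c$. It is therefore within $O(\sqrt\varepsilon)$ of the centered and normalized indicator of $S$. This has three consequences:

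1. By (F1), $\Pr(1_S(x_0)\ne1_S(x_1))=O(\varepsilon)$.
2. The projection $\Pi'$ onto $\operatorname{span}(1_S,1_{S^c})$ satisfies $\|\Pi-\Pi'\|=o(1)$.
3. The means $p_+$ and $p_-$ of $\chi$ on $S$ and $S^c$ satisfy $\sqrt{\mu(S)\mu(S^c)}\,(p_+-p_-)\ge\sigma/2-o(1)$, so that $p_+-p_-\ge\sigma-o(1)$.

Choose a multiple $c$ of $\sigma/4$ with $p_-+\sigma/4\le c\le p_+-\sigma/4$.

b. *Classification of blocks*: Take $T=\lceil C_1\sigma^{-2}\ln R\rceil$ frames at unit spacing, where $C_1\ge2$ is an absolute constant to be chosen. Let $Y_j=1\{y_j\in O_1\}$, and let $f$ indicate that the mean of the $Y_j$ exceeds $c$.

We follow the operator comparison of León and Perron.[19] For small $\lambda>0$, put

$$M(x)=1_S(x)\,\mathbb E[e^{-\lambda(Y-c)}\mid x],\qquad r=1-\lambda\sigma/8.$$

On $S$ we have $M=1+O(\lambda)$, and the conditional mean satisfies $\mathbb E_SM\le1-\lambda\sigma/4+\lambda^2$. Hence, with absolute implied constants,

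$$\mathbb E_S\frac{M}{2r-M}=1+2\,\mathbb E_S(M-r)+O(\lambda^2)\le1,$$

provided that $\lambda=c_0\sigma$ with a small absolute $c_0$.

Cauchy–Schwarz then gives $M^{1/2}\Pi'M^{1/2}\preceq2r-M$. Since $0\preceq\mathcal P\preceq(I+\Pi)/2$, we obtain $\|M^{1/2}\mathcal PM^{1/2}\|\le r+o(1)$. For $C_1$ large enough,

$$\Pr(x_1,\dots,x_T\in S,\ f=0)\le\big\langle M^{1/2},(M^{1/2}\mathcal PM^{1/2})^{T-1}M^{1/2}\big\rangle\le1/R.\tag{F2}$$

The same argument applies to $S^c$ and $f=1$.

c. *The estimator*: Consider all classifiers $f$ defined by a set of labels and a threshold in $[0,1]$ that is a multiple of $\sigma/4$. Their number does not depend on $R$. Let $f_0,f_1,f_2$ be the values of $f$ on the blocks starting at times $1$, $2T$ and $3T$. Trajectories of length $4T$ suffice for this.

Put $V=\operatorname{Var}f_0$ and $d_a=\Pr(f_0\ne f_a)$, and denote their empirical versions by hats. Among the classifiers with $\hat V\ge\sigma^2/10$, select one that minimizes $\hat d_1+\hat d_2$, and return

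$$\hat\kappa_2=\frac{\hat d_2-\hat d_1}{2T\hat V}.$$

Let $n=\lceil R\rceil$, so that $1/n\le\varepsilon$. By Chebyshev's inequality, with probability at least 0.9, all classifiers satisfy $\hat V=V+o(1)$ and

$$|\hat d_a-d_a|\le C\sqrt{d_a\varepsilon}\le CT^{-1/2}(d_a+T\varepsilon).\tag{F3}$$

By step a and (F2), the classifier of step b has $V\ge\sigma^2/8-o(1)$ and $d_1,d_2=O(T\varepsilon)$. The selected classifier therefore has $V\ge\sigma^2/10-o(1)$ and $d_1,d_2=O(T\varepsilon)=o(1)$.

Let $g(x)$ be its conditional mean given that the first state of the block is $x$. By reversibility, this is also its conditional mean given the last state. The spectral expansion gives

$$V-\tfrac12d_a=\operatorname{Cov}(f_0,f_a)=\langle g,\psi\rangle^2e^{-\varepsilon aT}+O(R^{-2}).$$

The case $a=1$ shows that $\langle g,\psi\rangle^2=V+o(1)$. Subtracting the two cases gives $d_2-d_1=(2+o(1))VT\varepsilon$. By (F3), $\hat\kappa_2=(1+o(1))\kappa_2$. ∎

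---

[1] J.-H. Prinz, H. Wu, M. Sarich, B. Keller, M. Senne, M. Held, J. D. Chodera, C. Schütte, and F. Noé, J. Chem. Phys. **134**, 174105 (2011).

[2] J.-H. Prinz, J. D. Chodera, and F. Noé, Phys. Rev. X **4**, 011020 (2014).

[3] F. Noé, H. Wu, J.-H. Prinz, and N. Plattner, J. Chem. Phys. **139**, 184114 (2013).

[4] H. Wu, J.-H. Prinz, and F. Noé, J. Chem. Phys. **143**, 144101 (2015).

[5] F. Nüske, H. Wu, J.-H. Prinz, C. Wehmeyer, C. Clementi, and F. Noé, J. Chem. Phys. **146**, 094104 (2017).

[6] M. Lüscher and U. Wolff, Nucl. Phys. B **339**, 222 (1990).

[7] B. Blossier, M. Della Morte, G. von Hippel, T. Mendes, and R. Sommer, J. High Energy Phys. **04**, 094 (2009).

[8] M. L. Wagman, "Lanczos, the transfer matrix, and the signal-to-noise problem," arXiv:2406.20009.

[9] M. R. Wall and D. Neuhauser, J. Chem. Phys. **102**, 8011 (1995).

[10] H. J. Brown and Y. Grabovsky, "On feasibility of extrapolation of completely monotone functions," arXiv:2401.15178.

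[11] D. Batenkov, L. Demanet, and H. N. Mhaskar, Inverse Probl. **35**, 015011 (2019).

[12] Y. Polyanskiy and Y. Wu, "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens," arXiv:1902.05616.

[13] P. Kienker, Proc. R. Soc. London B **236**, 269 (1989).

[14] D. Hsu, A. Kontorovich, and C. Szepesvári, "Mixing time estimation in reversible Markov chains from a single sample path," arXiv:1506.02903.

[15] D. A. Levin and Y. Peres, "Estimating the spectral gap of a reversible Markov chain from a short trajectory," arXiv:1612.05330.

[16] K. Abraham, E. Gassiat, and Z. Naulet, "Fundamental limits for learning hidden Markov model parameters," arXiv:2106.12936.

[17] L. Hörmander, *An Introduction to Complex Analysis in Several Variables*, 3rd ed. (North-Holland, 1990).

[18] T. C. Kwok, L. C. Lau, Y. T. Lee, S. Oveis Gharan, and L. Trevisan, in *Proceedings of the 45th ACM Symposium on Theory of Computing* (2013), p. 11.

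[19] C. A. León and F. Perron, Ann. Appl. Probab. **14**, 958 (2004).
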